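# Deterministic Distributed Set Cover Approximation: Primal-Dual with Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic CONGEST algorithm that computes an $f(1+\varepsilon)$-approximation of minimum *weight* set cover. Here $f\ge 2$ and $\Delta$ are known bounds on the element frequencies and the set sizes, and $0<\varepsilon\le 1/2$. With $D=\max\{4,\Delta/f\}$ and any integer $K\ge4$, the number of rounds is
$$O\Big(\big(1+\log_K\min\{f,1/\varepsilon\}\big)\cdot\big(\log_K D+K^2\log(1/\varepsilon)\big)\Big).$$
For $\varepsilon\ge 1/\mathrm{poly}(\log D)$ this gives $O(\log D/\log\log D)$ rounds for **every** $f$. We prove a matching lower bound for deterministic algorithms whose round complexity does not depend on the network size $n$. For polynomially bounded integer weights and known $n$, the algorithm finds an exact $f$-approximation in $O(\log f\cdot\log n)$ rounds.

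These results improve on those of Even, Ghaffari, and Medina [DISC'18] and of Ben-Basat, Even, Kawarabayashi, and Schwartzman [DISC'19]. The round bounds of the latter grow linearly with $f$; for an $f$-approximation their bound is $O(f\log n)$.

**Keywords and phrases** Distributed Algorithms, Approximation Algorithms, Set Cover, Primal-Dual

## 1 Introduction and Related Work

The locality of approximating set cover to within $f(1+\varepsilon)$ is understood when $f$ and $\varepsilon$ are constants: it is $\Theta(\log\Delta/\log\log\Delta)$ [5, 10, 18]. The algorithms that reach this bound slow down linearly as $f$ grows. This paper makes the dependence on $f$ at most logarithmic, and removes it unless $\varepsilon$ is very small. We first review the problem and the model.

### 1.1 Background

**Set Cover.** An instance is a family of sets with weights in $\{1,\dots,W\}$. A solution is a subfamily with the same union, and its total weight is to be minimized. Each element lies in at most $f$ sets, and each set has at most $\Delta$ elements.

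**Centralized Approximations.** The primal-dual algorithm of Bar-Yehuda and Even [4] has ratio $f$. For constant $f$, no smaller constant ratio is achievable in polynomial time if the Unique Games Conjecture holds and P $\ne$ NP [14].

**Distributed Formulation.** Every set and every element is a processor, and a set is linked to its elements. The $n$ processors communicate in synchronous rounds, and local computation is free. Messages have $O(\log n)$ bits in the CONGEST model and unbounded length in the LOCAL model.

### 1.2 Our Result

Throughout, $D\triangleq\max\{4,\Delta/f\}$, and logarithms are binary unless indicated otherwise.

► **Theorem 1.** *Suppose that the processors know the integers $f\ge2$, $\Delta\ge1$, $K\ge4$ and the number $0<\varepsilon\le1/2$. A deterministic algorithm computes an $f(1+\varepsilon)$-approximation of minimum weight set cover in*
$$O\Big(\big(1+\log_K\min\{f,1/\varepsilon\}\big)\cdot\big(\log_K D+K^2\log(1/\varepsilon)\big)\Big)$$
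*rounds, with messages of $O(\log K+\log\log(\Delta W/\varepsilon))$ bits. It uses port numbers but no identifiers. Without port numbers, the same holds with $\Delta$ in place of $D$.*

The messages fit in CONGEST whenever $K,\Delta,W,1/\varepsilon\le\mathrm{poly}(n)$. Choosing $K$ gives the following bounds.

► **Corollary 2.** *Fix constants $\gamma,c>0$. In the setting of Theorem 1, an $f(1+\varepsilon)$-approximation can be computed in:*

- *(a) $O(\log D/\log\log D+\varepsilon^{-\gamma})$ rounds for all $f$ and $\varepsilon$. In particular, $O(\log D/\log\log D)$ rounds suffice for all $f$ if $\varepsilon\ge(\log D)^{-c}$.*
- *(b) $O(\log D/\log\log D)$ rounds if $f\le(\log D)^c$ and $\varepsilon\ge2^{-(\log D)^{0.99}}$.*
- *(c) $O(\log f\cdot\log(D/\varepsilon))$ rounds for all $f$ and $\varepsilon$.*

*Moreover, if $n$ and $W$ are known, then an $f$-approximation can be computed in $O(\log f\cdot\log(nW))$ rounds.*

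The lower bound of Kuhn, Moscibroda, and Wattenhofer [18] gives $\Omega(\log\Delta/\log\log\Delta)$ rounds when the ratio, and hence $f$, is polylogarithmic in $\Delta$. For deterministic algorithms we extend it to all $f$.

► **Theorem 3.** *Fix a constant $c\ge1$, let $f\ge2$, and let $\Delta/f$ be sufficiently large in terms of $c$. Suppose that a deterministic LOCAL algorithm computes a $cf$-approximation within $T$ rounds on all unweighted instances, of every size, with frequencies at most $f$ and set sizes at most $\Delta$. Then $T=\Omega(\log D/\log\log D)$. This holds even if the processors know $n$ and have distinct identifiers in $\{1,\dots,n\}$.*

Thus, for constant $\varepsilon$, the best deterministic round complexity that is independent of $n$ is $\Theta(\log D/\log\log D)$, uniformly in $f$ and $\Delta$.

### 1.3 The Main Related Work and Comparison of Techniques

The last three rows of the table assume $W\le\mathrm{poly}(n)$.

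| Algorithm | Weighted | Ratio | Rounds |
|---|---|---|---|
| Standard, see [9, 10] | yes | $f(1+\varepsilon)$ | $O(\varepsilon^{-1}\log\Delta)$ |
| [10], as stated (see below) | no | $f(1+\varepsilon)$ | $O(\varepsilon^{-1}\log(f\Delta)/\log\log(f\Delta))$ |
| [5], any $\alpha\ge2$ | yes | $f(1+\varepsilon)$ | $O(\log_\alpha\Delta+\alpha f\log(1/\varepsilon))$ |
| **This paper** | yes | $f(1+\varepsilon)$ | $O(\log D/\log\log D+\varepsilon^{-\gamma})$ |
| **This paper** | yes | $f(1+\varepsilon)$ | $O(\log f\cdot\log(D/\varepsilon))$ |
| [16], randomized LOCAL | yes | $f$ | $O(\log^2n)$ |
| [5] | yes | $f$ | $O(f\log n)$ |
| **This paper** | yes | $f$ | $O(\log f\cdot\log n)$ |

**Standard Distributed Primal-Dual.** The basic method repeatedly multiplies the dual variables of uncovered elements by $1+\Theta(\varepsilon)$, and selects the sets whose dual constraints are nearly tight. Its running time does not depend on $f$, but it is logarithmic in $\Delta$ and linear in $1/\varepsilon$.

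**Sublogarithmic Algorithms.** Bar-Yehuda, Censor-Hillel, and Schwartzman [3] obtained $O(\varepsilon^{-1}\log\Delta/\log\log\Delta)$ rounds for $f=2$. Even, Ghaffari, and Medina [10] treated unweighted set cover, using step sizes that are multiplied or divided by a parameter $K$.

The bound of [10] is stated for all $f$, but its proof omits a factor $f$. Claim 14 there tracks the total dual load of the sets containing one element, and this total can reach $f$. The corrected bound is $O(\log_K(f\Delta)+fK^3/\varepsilon)$, so nothing changes for constant $f$. For large $f$ the loss is real. Suppose that all frequencies equal $f$ and all set sizes equal $\Delta$. Then all elements have the same step $x$, and they raise their duals only when $f\Delta x<K$. Each load grows by less than $\varepsilon/f$ per iteration, so more than $(1-\varepsilon)f/\varepsilon$ iterations are needed. Corollary 2(a) improves on the bound of [10] even as stated.

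The closest work is by Ben-Basat, Even, Kawarabayashi, and Schwartzman [5], who handle weights with a logarithmic dependence on $1/\varepsilon$. The table gives the bound from Theorem 4.8 of their arXiv version, in our normalization of $\varepsilon$. It is $O(\log\Delta/\log\log\Delta)$ when the *product* $f\log(1/\varepsilon)$ is at most $(\log\Delta)^{1-\Omega(1)}$. Theorem 1 with $K=\max\{4,\lceil\sqrt{\alpha f}\rceil\}$ recovers their whole trade-off.

**Our Method, in a Nutshell.** In [5], an element can be held up by each of its $f$ sets in turn before any of them becomes nearly tight. We do not use near-tightness as the selection rule. Instead, each set $v$ carries a *discount* $\theta(v)$, which is the fraction of its residual weight that has already been paid for. The discount starts at $\Theta(\varepsilon)$, and the set is selected when it reaches $1$.

Let $\Theta(e)$ be the sum of the discounts of the sets containing an element $e$. Raising the dual variable of $e$ by $\delta$ provides a budget of $f\delta$. Because of the discounts, at least $\Theta(e)\delta$ of this budget is left over. We spend the surplus on further discounts, directed to the congested sets. Whenever $e$ is held up, $\Theta(e)$ then grows *multiplicatively*, whether one set is responsible or all of them are. This sum can grow only by a factor $O(1/\varepsilon)$ in total, regardless of $f$.

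To our knowledge, this use of discounts is new. The other ingredients are borrowed:

- The multiply-or-divide rule comes from Ghaffari's independent set algorithm [12] and from [10]. Our Claim 8 is an analogue of Claim 15 in [10].
- Steep congestion prices combined with small multiplicative steps are standard for positive linear programs [2, 17, 19].
- Raising a dual variable by the least share of residual weight offered to it goes back to Khuller, Vishkin, and Young [15].
- The initialization from the cheapest incident set, and the early purchase that turns $\Delta$ into $\Delta/f$, follow the dominating set algorithm of Dory, Ghaffari, and Ilchi [9].

### 1.4 Other Related Work

When $f$ is much larger than $\log\Delta$, the better ratio $O(\log\Delta)$ can be reached with randomization [17]. In the unweighted case it can also be reached deterministically, with identifiers and a round complexity that depends on $n$ [11]. For $f=2$ and constant $\varepsilon$, Davies-Peck [8] gives a randomized LOCAL $(2+\varepsilon)$-approximation in $O(\log n/\log^2\log n)$ rounds. Theorem 3 does not apply to algorithms of these kinds.

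The proof of Theorem 3 uses the Ramsey technique of Naor and Stockmeyer [20], which was applied to local approximation in [7, 13]. A related symmetry argument of Åstrand and Suomela [1] limits the ratio of deterministic local algorithms for set cover.

## 2 Problem Definition and Model of Computation

### 2.1 Preliminaries

As in [5, 10], we view an instance as a hypergraph $H=(V,E)$. The sets are the vertices. Each element is a nonempty edge, consisting of the sets that contain it. Thus $|e|\le f$ for every edge, and every vertex lies in at most $\Delta$ edges. Isolated vertices (empty sets) are allowed. For a function $g$ on the edges, write $g[v]\triangleq\sum_{e\ni v}g(e)$. A *power of two* may have a negative exponent.

### 2.2 Weighted Vertex Cover in Hypergraphs

Given $w:V\to\{1,\dots,W\}$, we seek a set $C\subseteq V$ of minimum weight that meets every edge. Let $\mathrm{opt}$ be this minimum. An *edge packing* is a function $y:E\to\mathbb R_{\ge0}$ with $y[v]\le w(v)$ for all $v$. Summing these constraints over an optimal cover gives
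$$\sum_{e\in E}y(e)\le\mathrm{opt}.\tag{1}$$

### 2.3 The Network

The processors are $V\cup E$, and $v$ is linked to $e$ when $v\in e$. Each processor knows whether it is a vertex or an edge. Each vertex knows its weight, and must decide whether it belongs to $C$.

## 3 Algorithm Description

The algorithm uses the parameters
$$\beta=\frac\varepsilon4,\qquad \lambda=2\big\lceil\log_K\min\{f,1/\beta\}\big\rceil+6,\qquad \kappa=K^{1/\lambda},\qquad \eta=\frac1{10\lambda K^2}.$$

► **Observation 4.** $\min\{f,\,2/(\eta\beta)\}\le K^\lambda$.

**Proof.** Write $\lambda=2j+6$. Either $f\le K^j$, and we are done, or $1/\beta\le K^j$. In the second case, $2/(\eta\beta)\le20\lambda K^{j+2}$. The statement follows because $20\lambda=40j+120\le4^{j+4}\le K^{j+4}$. ◀

The iterations are numbered $t=1,2,\dots$, and the variables are as follows.

- An edge $e$ has a *bid* $x_t(e)$ in iteration $t$, and a dual value $y_t(e)$ at the end of that iteration. An edge is *active* until it retires. From the next iteration on, its bid is $0$.
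- A vertex $v$ has a *residual weight* $r_t(v)\triangleq w(v)-y_t[v]$, a *price* $p_t(v)$, and a *discount* $\theta_t(v)\in[\beta,1]$.
- We write $P_t(e)\triangleq\sum_{v\in e}p_t(v)$ and $\Theta_t(e)\triangleq\sum_{v\in e}\theta_t(v)$.

Vertices communicate only rounded values. Let $\hat w(v)$ and $\hat\theta_t(v)$ be $w(v)$ and $\theta_t(v)$ rounded down to powers of two. Let $\hat p_t(v)$ be $\max\{p_t(v),\beta/8\}$ rounded up to a power of two. Finally, let
$$\omega(e)\triangleq\min_{v\in e}\hat w(v),\qquad b_t(e)\triangleq\max_{v\in e}\hat p_t(v).$$

► **Definition 5.** An edge that is still active after Step 2 of iteration $t$ is *light* if $\sum_{v\in e}\hat p_t(v)\le\sum_{v\in e}\hat\theta_t(v)$, and *heavy* otherwise. The set of light edges is denoted by $L_t$.

### 3.1 The Algorithm

---

**Input:** A hypergraph $H$ with weights $w$, and the parameters $f,\Delta,K,\varepsilon$.

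**Output:** A vertex cover $C=C_1\cup C_2$.

**Initialization:** All edges are active and $C_1=C_2=\emptyset$. Set $y_0(e)=0$, $\theta_0(v)=\beta$, and $x_1(e)=(\beta/4)^{1/\lambda}\,\omega(e)/\Delta$.

**Iteration $t$** (repeated while some edge is active):

1. Every vertex sets
$$p_t(v)=\left(\frac{x_t[v]}{r_{t-1}(v)}\right)^{\lambda},\qquad\theta_t(v)=\min\{1,\ \theta_{t-1}(v)+\eta\,p_t(v)\}.$$
2. Every vertex with $\theta_t(v)=1$ joins $C_1$, and the active edges containing it retire.
3. Set $y_t(e)=y_{t-1}(e)+\delta_t(e)$, where
$$\delta_t(e)=\frac{x_t(e)}{2\lambda\, b_t(e)^{1/\lambda}}\ \text{ if } e\in L_t,\qquad\delta_t(e)=0\ \text{ otherwise.}$$
4. Every light edge with $\beta f\,y_t(e)\ge2\omega(e)$ adds to $C_2$ one vertex $v\in e$ with $\hat w(v)=\omega(e)$, and retires. The vertex and its other edges continue unchanged.
5. Every edge that is still active sets
$$x_{t+1}(e)=\begin{cases}\kappa\cdot x_t(e)&\text{if $e$ is light,}\\ x_t(e)/\kappa&\text{if $e$ is heavy.}\end{cases}$$

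---

An edge retires only when it is covered, so the output is a vertex cover. Only Step 4 needs port numbers, and it is omitted when they are unavailable.

## 4 Analysis

Section 4.1 bounds the weight of the selected vertices after any number of iterations. Section 4.2 bounds the number of iterations. Unless stated otherwise, the claims hold with or without Step 4.

### 4.1 Approximation Ratio

► **Claim 6.** *For all $v$ and $t\ge1$, we have $r_t(v)\ge(1-\frac1{2\lambda})\,r_{t-1}(v)>0$. Hence the prices are well defined and $y_t$ is an edge packing.*

**Proof.** Assume inductively that $r_{t-1}(v)>0$. If $x_t[v]=0$, then $\delta_t[v]=0$. Otherwise, since $b_t(e)\ge p_t(v)>0$ for all $e\ni v$,
$$\delta_t[v]\le\frac{x_t[v]}{2\lambda\,p_t(v)^{1/\lambda}}=\frac{r_{t-1}(v)}{2\lambda}.\qquad◀$$

► **Claim 7.**

- *(i) In iteration $1$, every edge is light.*
- *(ii) If $e$ is heavy in iteration $t$, then $P_t(e)>\Theta_t(e)/8$.*
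- *(iii) If $e$ is light in iteration $t$, then $P_t(e)\le\Theta_t(e)$, $\ b_t(e)\le2/\eta$, and $|e|\,b_t(e)\le K^\lambda\,\Theta_t(e)$.*

**Proof.** The rounded values satisfy
$$p_t(v)\le\hat p_t(v)<2\max\{p_t(v),\beta/8\},\qquad\theta_t(v)/2<\hat\theta_t(v)\le\theta_t(v).$$

(i) Since $\omega(e)\le w(v)$ for $e\ni v$, we have $x_1[v]\le(\beta/4)^{1/\lambda}w(v)$, and so $p_1(v)\le\beta/4$. Hence $\theta_1(v)<1$ and $\hat p_1(v)<\beta/2<\hat\theta_1(v)$ for every $v$.

(ii) Heaviness gives $2P_t(e)+|e|\beta/4>\Theta_t(e)/2$. Now use $|e|\beta\le\Theta_t(e)$.

(iii) Both $P_t(e)$ and $b_t(e)$ are at most $\sum_{v\in e}\hat p_t(v)\le\Theta_t(e)$. The edge survived Step 2, so each $v\in e$ has $\eta p_t(v)<1$. Hence $b_t(e)\le2/\eta$. The two bounds on $b_t(e)$, together with $|e|\le f$ and $\Theta_t(e)\ge\beta|e|$, give
$$\frac{|e|\,b_t(e)}{\Theta_t(e)}\le\min\Big\{f,\frac2{\eta\beta}\Big\}.$$
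Observation 4 completes the proof. ◀

Step 1 discounts at most $\eta\,a_t(v)$ additional units of the residual weight of $v$, where
$$a_t(v)\triangleq r_{t-1}(v)\,p_t(v)=\frac{x_t[v]^\lambda}{r_{t-1}(v)^{\lambda-1}}=x_t[v]\,p_t(v)^{1-1/\lambda}.\tag{2}$$
Let $\phi_t(v)\in[0,1]$ be the fraction of $x_t[v]$ contributed by light edges, with $\phi_t(v)=0$ if $x_t[v]=0$. The next claim shows that, over time, light edges account for a substantial part of $a_t(v)$. The claim after it compares that part with the surplus $\delta_t(e)\Theta_t(e)$ of the light edges.

► **Claim 8.** *For every vertex $v$ and every number $T\ge1$ of iterations,*
$$\sum_{t=1}^Ta_t(v)\le5K\sum_{t=1}^T\phi_t(v)\,a_t(v).$$

**Proof.** We omit $v$ from $a_t$, $\phi_t$ and $r_t$. Retired edges bid $0$, so Step 5 gives
$$x_{t+1}[v]\le\big(\phi_t\kappa+(1-\phi_t)/\kappa\big)\,x_t[v].$$
By the convexity of $z\mapsto z^\lambda$,
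$$\big(\phi_t\kappa+(1-\phi_t)/\kappa\big)^\lambda\le\phi_tK+1/K.$$
By Claim 6 and Bernoulli's inequality, $(r_{t-1}/r_t)^{\lambda-1}\le(1-\frac1{2\lambda})^{-\lambda}\le2$. Substituting in (2) and using $K\ge4$, we get
$$a_{t+1}\le2K\phi_ta_t+\tfrac12a_t.$$
Summing over $t<T$ gives
$$\sum_{t\le T}a_t\le a_1+2K\sum_{t\le T}\phi_ta_t+\frac12\sum_{t\le T}a_t.$$
By Claim 7(i), $a_1=\phi_1a_1$. Thus $\sum_{t\le T}a_t\le(4K+2)\sum_{t\le T}\phi_ta_t$, and $4K+2\le5K$. ◀

► **Claim 9.** *In every iteration $t$,*
$$\sum_{v\in V}\phi_t(v)\,a_t(v)\le2\lambda K\sum_{e\in E}\delta_t(e)\,\Theta_t(e).$$

**Proof.** We have
$$\begin{aligned}
\sum_{v}\phi_t(v)a_t(v)&=\sum_{e\in L_t}x_t(e)\sum_{v\in e}p_t(v)^{1-1/\lambda}\\
&\le\sum_{e\in L_t}x_t(e)\,|e|^{1/\lambda}\,\Theta_t(e)^{1-1/\lambda}\\
&=2\lambda\sum_{e\in L_t}\delta_t(e)\,\Theta_t(e)\left(\frac{|e|\,b_t(e)}{\Theta_t(e)}\right)^{1/\lambda}.
\end{aligned}$$
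The first line uses (2). The second uses Hölder's inequality and $P_t(e)\le\Theta_t(e)$. The third uses the definition of $\delta_t(e)$. By Claim 7(iii), the last factor is at most $K$. ◀

► **Lemma 10.** *After any number $T$ of iterations, $w(C_1\cup C_2)\le f(1+\varepsilon)\cdot\mathrm{opt}$.*

**Proof.** Since $\eta\cdot5K\cdot2\lambda K=1$, Claims 8 and 9 give
$$\eta\sum_{t\le T}\sum_va_t(v)\le\sum_{t\le T}\sum_e\delta_t(e)\,\Theta_t(e).\tag{3}$$
Define the *unpaid weight* of $v$ by $q_t(v)\triangleq(1-\theta_t(v))\,r_t(v)$. Then
$$q_{t-1}(v)-q_t(v)=\big(\theta_t(v)-\theta_{t-1}(v)\big)\,r_{t-1}(v)+\big(1-\theta_t(v)\big)\,\delta_t[v].$$
Both terms on the right are nonnegative. The first is at most $\eta a_t(v)$. The sum of the second over all $v$ is $\sum_e\delta_t(e)(|e|-\Theta_t(e))$. Summing over $v$ and $t$ and applying (3), we obtain
$$\sum_v\big(q_0(v)-q_T(v)\big)\le\sum_{t\le T}\sum_e|e|\,\delta_t(e)\le f\sum_ey_T(e).$$
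Every term on the left is nonnegative, and for $v\in C_1$ the term equals $(1-\beta)w(v)$. Hence $w(C_1)\le\frac f{1-\beta}\sum_ey_T(e)$.

An edge $e$ adds at most one vertex to $C_2$, and that vertex weighs less than $2\omega(e)\le\beta f\,y_T(e)$. Hence $w(C_2)\le\beta f\sum_ey_T(e)$. Since $\frac1{1-\beta}+\beta\le1+\varepsilon$, the lemma follows from Claim 6 and (1). ◀

### 4.2 Bounding the Number of Rounds

► **Theorem 11.** *The algorithm stops after $O(\lambda\log_KD+\lambda K^2\log(1/\varepsilon))$ iterations. Without Step 4, the same bound holds with $\Delta$ in place of $D$.*

#### 4.2.1 Useful Claims

Fix an edge $e$ that is still active after $T\ge1$ iterations. It is light or heavy in each of them. Let $h$ be the number of these iterations in which it is heavy.

► **Claim 12.** $h\le80\lambda K^2\ln(1/\beta)$.

**Proof.** No discount in $e$ has reached $1$, so $\Theta_t(e)=\Theta_{t-1}(e)+\eta P_t(e)$ for all $t\le T$. If $e$ is heavy in iteration $t$, then Claim 7(ii) gives $\Theta_{t-1}(e)\le(1-\eta/8)\,\Theta_t(e)$. The sequence $\Theta_t(e)$ is nondecreasing, starts at $\beta|e|$, and never exceeds $|e|$. Therefore $\beta\le(1-\eta/8)^h\le\exp(-\eta h/8)$. ◀

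► **Claim 13.** *If $e$ is light in iteration $t\le T$, then*
$$\frac{x_t(e)}{x_1(e)}\le\frac{4\lambda D}\beta\left(\frac8{\eta\beta}\right)^{1/\lambda}.$$
*Without Step 4, this holds with $\Delta$ in place of $D$.*

**Proof.** The edge did not retire in Step 4, so $\delta_t(e)\le y_t(e)<2\omega(e)/(\beta f)$. By Claim 7(iii),
$$x_t(e)=2\lambda\,b_t(e)^{1/\lambda}\,\delta_t(e)\le\frac{4\lambda\,\omega(e)}{\beta f}\left(\frac2\eta\right)^{1/\lambda}.$$
Divide by $x_1(e)=(\beta/4)^{1/\lambda}\omega(e)/\Delta$ and use $\Delta/f\le D$.

Without Step 4, choose $v\in e$ with $\hat w(v)=\omega(e)$. Then
$$x_t(e)\le x_t[v]=r_{t-1}(v)\,p_t(v)^{1/\lambda}\le2\omega(e)\,(2/\eta)^{1/\lambda}.$$
Divide by $x_1(e)$ and use $2\le4\lambda/\beta$. ◀

#### 4.2.2 Proof of Theorem 11

**Proof of Theorem 11.** Let $t\le T$ be the last iteration in which $e$ is light. It exists by Claim 7(i). It is preceded by exactly $T-h-1$ light iterations and at most $h$ heavy ones. Hence $x_t(e)/x_1(e)\ge\kappa^{T-2h-1}$. Since $\kappa=K^{1/\lambda}$, Claim 13 yields
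$$T\le2h+1+\lambda\log_K\frac{4\lambda D}\beta+\log_K\frac{80\lambda K^2}\beta.$$
We have $\lambda=O(\log(1/\beta))$, so the last two terms add up to $\lambda\log_KD+O(\lambda\log(1/\beta))$. Claim 12 now bounds $T$ as required, and this bound applies to every edge. Without Step 4, replace $D$ by $\Delta$. ◀

## 5 Distributed Implementation

**States.** A vertex stores its residual weight and its discount. An active edge stores its dual value, $\omega(e)$, and an integer $k(e)$ that is initially $0$. Its bid is $(\beta/4)^{1/\lambda}\omega(e)\kappa^{k(e)}/\Delta$. We may assume that $\varepsilon$ is a power of two, by decreasing it by a factor less than $2$. All stored numbers are then algebraic, so they can be represented and compared exactly.

**Communication.** In a preliminary round, each vertex broadcasts $\log\hat w(v)$, and each edge computes $\omega(e)$. An iteration then takes three rounds.

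1. Each active edge broadcasts $(\log\omega(e),k(e))$. A vertex that receives nothing halts.
2. Each vertex computes $x_t[v]$, $p_t(v)$ and $\theta_t(v)$. If $\theta_t(v)=1$, it joins $C_1$ and announces this, and its edges retire. Otherwise it broadcasts $(\log\hat p_t(v),\log\hat\theta_t(v))$.
3. Each remaining edge determines whether it is light. A light edge broadcasts $(\log\omega(e),k(e),\log b_t(e))$. From this its vertices compute $\delta_t(e)$ and update their residual weights. If Step 4 applies, the edge sends a flag through one port on which it received $\log\omega(e)$ in the preliminary round, and retires. The recipient joins $C_2$. Finally, $k(e)$ is incremented if $e$ is light and decremented if $e$ is heavy.

Apart from the flag, every message is broadcast to all neighbors, and a processor uses only the multiset of messages it receives. Thus identifiers are never needed, and port numbers are needed only in Step 4.

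► **Lemma 14.** *Every message has $O(\log K+\log\log(\Delta W/\varepsilon))$ bits.*

**Proof.** Let $T$ be the number of iterations. Transmitted prices lie in $[\beta/8,2/\eta]$, transmitted discounts lie in $[\beta/2,1]$, and $|k(e)|\le T$. A message therefore consists of $O(1)$ integers of absolute value $O(\log W+\log(1/(\eta\beta))+T)$. By Theorem 11 and $\lambda=O(\log(1/\varepsilon))$, this is polynomial in $K$ and $\log(\Delta W/\varepsilon)$. ◀

## 6 Proof of the Main Result

**Proof of Theorem 1.** Lemma 10 gives the approximation ratio, and Lemma 14 gives the message length. Each iteration takes three rounds, and $\lambda=O(1+\log_K\min\{f,1/\varepsilon\})$. Theorem 11 therefore gives the round complexity, both with and without port numbers. ◀

**Proof of Corollary 2.** (a) Let $K=\max\{4,\lceil\varepsilon^{-\gamma/3}\rceil,\lceil(\log D)^{1/4}\rceil\}$. Then $\log_K(1/\varepsilon)\le3/\gamma$ and $\log_KD=O(\log D/\log\log D)$. Also,
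$$K^2\log(1/\varepsilon)=O(K^3)=O\big(\varepsilon^{-\gamma}+(\log D)^{3/4}\big).$$
For the second statement, take $\gamma=1/(2c)$.

(b) Let $K=\max\{4,\lceil(\log D)^{1/250}\rceil\}$. Then $\log_Kf\le250c$, $\ \log_KD=O(\log D/\log\log D)$, and $K^2\log(1/\varepsilon)=O((\log D)^{0.998})$.

(c) Let $K=4$.

For the last statement we may assume $f,\Delta\le n$. Apply (c) with $\varepsilon=1/(2n^2W)$. Since $\mathrm{opt}\le nW$, the cover weighs at most $f\cdot\mathrm{opt}+1/2$. Its weight and $f\cdot\mathrm{opt}$ are integers, so it weighs at most $f\cdot\mathrm{opt}$. ◀

## 7 The Lower Bound

Write $[m]=\{1,\dots,m\}$. We use the vertex cover lower bound in the following form. It is proved on one fixed graph with randomly assigned identifiers, so knowledge of the graph's size does not help.

► **Theorem 15** ([18]; see also [6, Section 5]). *Fix a constant $\alpha\ge1$. For every sufficiently large $d$ there is an $n_0$ with the following property. Let $\mathcal G$ be the family of graphs with vertex set $[n_0]$ and maximum degree at most $d$, where the vertex names are the identifiers. Every deterministic LOCAL algorithm that $\alpha$-approximates minimum vertex cover on $\mathcal G$ needs $\Omega(\log d/\log\log d)$ rounds, even if $n_0$ and $d$ are known.*

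We replace each vertex of a graph by a long row of copies. A good cover needs only about a $2/f$ fraction of the copies in a row. With suitable identifiers, however, a deterministic algorithm treats all copies in the middle of a row alike.

**Proof of Theorem 3.** Let $\mathcal A$ be the given algorithm. Put $s=\lfloor f/2\rfloor$ and $d=\lfloor\Delta/s\rfloor\ge D$. Take $n_0$ and $\mathcal G$ from Theorem 15 with $\alpha=6c$.

*The instances.* For $G\in\mathcal G$ and $m\ge s$, define a hypergraph $H(G,m)$ on the vertex set $[n_0]\times[m]$. Its edges are
$$e_{uv,i}=\{u,v\}\times\{i,\dots,i+s-1\},\qquad uv\in E(G),\quad1\le i\le m-s+1.$$
Edges have size $2s\le f$, and degrees are at most $sd\le\Delta$. Let $\tau(G)$ be the size of a minimum vertex cover of $G$. The pairs $(v,i)$ with $v$ in such a cover and $s\mid i$ cover $H(G,m)$. Hence
$$\mathrm{opt}(H(G,m))\le\tau(G)\cdot m/s.\tag{4}$$

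*The identifiers.* Let $\rho=s(T+2)$. By Ramsey's theorem, there is an $R$ such that every coloring of the $(2\rho+1)$-subsets of $[R]$ with $2^{n_0|\mathcal G|}$ colors has a homogeneous set of size $4\rho$. Put $n=Rn_0^2$, and identify $[n]$ with $[R]\times[n_0]\times[n_0]$.

For $A=\{a_1<\dots<a_m\}\subseteq[R]$, let $N(G,A)$ be the network of $H(G,m)$ with the following labels. The vertex $(v,i)$ gets the identifier $(a_i,v,v)$. The edge $e_{uv,i}$ with $u<v$ gets $(a_i,u,v)$. Every unused identifier goes to a new isolated vertex, which leaves $\mathrm{opt}$ unchanged. Each processor orders its ports by the identifiers of its neighbors. All these networks have exactly $n$ processors.

*Locality.* Call $i$ the *position* of $(v,i)$ and of $e_{uv,i}$. The positions of linked processors differ by less than $s$. The output of a processor is determined by its labeled neighborhood of radius $T+1$. If $\rho<i\le m-\rho$, then this neighborhood of $(v,i)$ is unaffected by the ends of the rows. The output of $(v,i)$ is therefore a function
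$$\chi\big(G,v,\{a_{i-\rho},\dots,a_{i+\rho}\}\big)\in\{0,1\}$$
that does not otherwise depend on $A$ or $i$. The value $\chi(G,v,S)$ is defined for every $(2\rho+1)$-subset $S$ of $[R]$, by taking $A=S$. For fixed $S$, it depends only on the labeled neighborhood of radius $T+1$ of $v$ in $G$.

*The reduction.* Color each $S$ by the table $(\chi(G,v,S))_{G\in\mathcal G,\,v\in[n_0]}$. Fix a homogeneous set $A$ of size $4\rho$ and a $(2\rho+1)$-subset $S\subseteq A$. Neither depends on $G$. Define
$$B(G)=\{v:\chi(G,v,S)=1\}.$$
This set can be computed in $G$ in $T+O(1)$ rounds.

Run $\mathcal A$ on $N(G,A)$. For $\rho<i\le3\rho$, it selects $(v,i)$ exactly when $v\in B(G)$. For each $uv\in E(G)$, the edge $e_{uv,\rho+1}$ consists of such vertices and is covered. Thus $B(G)$ is a vertex cover of $G$. By (4),
$$2\rho\,|B(G)|\le cf\cdot\tau(G)\cdot4\rho/s.$$
Since $f/s\le3$, this gives $|B(G)|\le6c\,\tau(G)$. Theorem 15 implies $T+O(1)=\Omega(\log d/\log\log d)$. As $d\ge D$ and $D$ is sufficiently large, the theorem follows. ◀

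## 8 Discussion

For $\varepsilon\ge1/\mathrm{poly}(\log D)$, Theorems 1 and 3 determine the deterministic, $n$-independent round complexity of $f(1+\varepsilon)$-approximate set cover for all $f$ and $\Delta$, with or without weights. For $f\le\mathrm{poly}(\log D)$, the bound remains tight down to $\varepsilon=2^{-(\log D)^{0.99}}$.

We do not claim optimality outside these ranges. In particular, when both $f$ and $1/\varepsilon$ are superpolylogarithmic in $D$, we do not know whether the factor $\log_K\min\{f,1/\varepsilon\}$ is necessary. Removing it would give a deterministic $f$-approximation in $O(\log(nW))$ rounds for every $f$.
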